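\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem*{theorem-nonumber}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\val}{\operatorname{val}}
\newcommand{\Ad}[1]{(\mathrm{Adapt}_{#1}(\Omega))}
\newcommand{\Comp}{(\mathrm{CompAdapt}(\Omega))}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\boldb}{\boldsymbol{b}}
\newcommand{\boldc}{\boldsymbol{c}}
\newcommand{\boldd}{\boldsymbol{d}}
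\newcommand{\NP}{\mathsf{NP}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Finite adaptability with two linear programs]{Finite adaptability in two-stage robust optimization: every $k$ with two linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite adaptability asks for the best solution of a two-stage robust optimization problem whose recourse takes at most $k$ values. When only the right-hand side is uncertain, Kedad-Sidhoum, Medvedev, and Meunier reduced the cases $k=2$ and $k=3$ to a number of linear programs that is exponential in the size of the uncertainty polytope. We show that, for continuous variables, two linear programs are enough for every $k$ and every polytope, provided the recourse is granted extra values. If the polytope has a fixed dimension $n$ and is triangulated with $s$ simplices, we get a feasible solution that is at least as good as the best one with $k$ values and that uses $O(sk\log^{2n}(2k))$ values. The running time is polynomial in $k$ and in the size of the input. We also show that extra values cannot be avoided unless $\mathsf{P}=\NP$, even for a square, and that the factor $s$ is essentially optimal for polygons. The algorithm rests on geometric results that estimate, up to polylogarithmic factors, how many sets from a family closed under Minkowski convex combinations are needed to cover a cube.
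\end{abstract}

\maketitle

\section{Introduction}

We consider two-stage robust optimization problems with an uncertain right-hand side:
\begin{equation}\tag{CompAdapt$(\Omega)$}
\begin{array}{rll}
\displaystyle\min_{\x,\y(\cdot)} & \displaystyle \boldc^{\top}\x + \max_{\omega \in \Omega}\boldd^{\top}\y(\omega) \\
\text{s.t.} & A\x+B\y(\omega)\leq \boldb(\omega) & \forall \omega \in \Omega \, .
\end{array}
\end{equation}
The uncertainty set $\Omega$ is a full-dimensional polytope of $\bbR^n$, with $n\geq 1$, given by its vertex set $V(\Omega)$. The map $\boldb(\cdot)$ is affine, the matrices $A$ and $B$ are deterministic, and all data are rational. The ``here-and-now'' variable $\x$ is fixed before $\omega$ is revealed and the ``wait-and-see'' variable $\y(\omega)$ afterwards. In this paper both are continuous, and their dimensions are arbitrary.

\emph{Finite adaptability}, due to Bertsimas and Caramanis~\cite{BC}, models a decision maker who can prepare only $k$ recourse plans:
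\begin{equation}\tag{Adapt$_k(\Omega)$}
\begin{array}{rll}
\displaystyle\min_{\substack{\Omega_1\cup\dots\cup\Omega_k=\Omega \\ \x,\y_1,\ldots,\y_k}} & \boldc^\top \x + {\displaystyle\max_{i \in [k]}\boldd^{\top}\y_i} &\\[3ex]
\text{s.t.} & A\x+B\y_i\leq \boldb(\omega) & \forall i \in [k] \;\; \forall \omega \in \Omega_i\, .
\end{array}
\end{equation}
A solution is described by $\x,\y_1,\ldots,\y_k$. We write $\val(\mathrm{P})$ for the optimal value of a problem $(\mathrm{P})$, which is $+\infty$ if $(\mathrm{P})$ is infeasible. We assume that $\val\Comp>-\infty$. (Otherwise, some direction $(\x,\y)$ satisfies $A\x+B\y\leq 0$ and $\boldc^\top\x+\boldd^\top\y<0$. Only feasibility is then at stake, and the objective can be replaced with $0$.)

The problem $\Ad{k}$ is $\NP$-hard already for $k=2$~\cite{BC}; see Hanasusanto, Kuhn, and Wiesemann~\cite{HKW} and Poss, Kurtz, Goerigk, and Henke~\cite{PKGH} for the complexity of many variants. The closest work to ours is that of Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM}. They solve $\Ad{2}$ with $3^{|V(\Omega)|}$ linear programs and $\Ad{3}$ with $7^{|V(\Omega)|+|E(\Omega)|}$ linear programs, where $E(\Omega)$ is the edge set of $\Omega$, and they conjecture an extension to larger $k$. They also handle every $k$ with one linear program when $n=1$. Cardinal, Goaoc, and Wajsbrot~\cite{CGW} allow uncertain matrices. Their algorithms are polynomial when $k$, $n$, and the number of variables are all fixed, and in a further case with $n=1$.

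None of these results gives a running time polynomial in $k$ when $n\geq 2$. In that regime, one can use the branch-and-bound method of Subramanyam, Gounaris, and Wiesemann~\cite{SGW}, or the splitting heuristics of Postek and den Hertog~\cite{PdH} and of Bertsimas and Dunning~\cite{BD}. There are also worst-case comparisons with $\Comp$, such as the lower bounds of El Housni and Goyal~\cite{EHG} and the convergence rates of Rezaei, Wei, and Han~\cite{RWH}. Kurtz~\cite{Kurtz} approximates the smallest number of plans that a given instance needs by a greedy method, for a finite uncertainty set and without here-and-now variables. For a polytope of dimension two or more, we know of no earlier algorithm that is polynomial in $k$ and is guaranteed to reach $\val\Ad{k}$ with a number of plans nearly linear in $k$.

Our main result provides such an algorithm. Compared with the theorems of~\cite{KMM}, it lifts the restriction on $k$ and replaces the exponential number of linear programs with two. The price is paid in the number of plans only: the constraints are met exactly and nothing is lost in the objective. No strict feasibility or continuity assumption is made.

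\begin{theorem}\label{thm:main}
Suppose that we are given an integer $k\geq 1$ and a triangulation of $\Omega$ with $s$ simplices. By solving at most two linear programs, we can either certify that $\Ad{k}$ is infeasible, or compute a feasible solution of $\Ad{k'}$ of value at most $\val\Ad{k}$, where
\[
k'\leq (2n)^{O(n)}\, s\, k\, \bigl(\log_2 (2k)\bigr)^{2n}\, .
\]
For fixed $n$, the size of these programs and the total running time are polynomial in $k$ and in the size of the input.
\end{theorem}

The two programs are written out in Section~\ref{sec:two}. For fixed $n$, a pulling triangulation can be computed in polynomial time and has $s=O(|V(\Omega)|^{\lfloor n/2\rfloor})$ simplices; see, e.g.,~\cite{DRS}. For a polygon, $s=|V(\Omega)|-2$.

The algorithms of~\cite{KMM} are polynomial when $|V(\Omega)|$ is bounded. In that case $n$ and $s$ are bounded too, and $k'/k$ is polylogarithmic in $k$. In particular, if $k^*$ is the least number of plans with which a target value can be reached, then trying $k=1,2,\ldots$ reaches the target with $O(k^*\log^{2n}(2k^*))$ plans, in time polynomial in $k^*$ and in the size of the input.

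When no extra plan is allowed, a much simpler argument recovers almost all that $k$ plans gain over a single one.

\begin{proposition}\label{prop:scheme}
Suppose that $\Ad{1}$ is feasible, and let $\varepsilon\in(0,1)$. A feasible solution of $\Ad{k}$ of value at most $(1-\varepsilon)\val\Ad{k}+\varepsilon\val\Ad{1}$ can be computed by solving a number of linear programs bounded in terms of $|V(\Omega)|$ and $\varepsilon$ only. When these two parameters are fixed, the size of the programs is polynomial in that of the input, with a bound independent of $k$.
\end{proposition}

Unlike the theorems of~\cite{KMM}, these two results do not solve $\Ad{k}$ exactly, and they do not cover integer variables. The next theorem shows that exactness has to be given up by any algorithm polynomial in $k$, unless $\mathsf{P}=\NP$. It also shows that the factor $s$ in Theorem~\ref{thm:main} is essentially optimal in the plane.

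\begin{theorem}\label{thm:hard}
The following holds, with $k$ written in unary.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{hard:square} Deciding whether $\Ad{k}$ is feasible is $\NP$-hard for $\Omega=[0,1]^2$.
\item\label{hard:polygon} Let $\varepsilon>0$ and $\kappa\geq 1$. Unless $\mathsf{P}=\NP$, no polynomial algorithm achieves, for all polygons $\Omega$, the guarantee of Theorem~\ref{thm:main} with $k'=O(|V(\Omega)|^{1-\varepsilon}k^{\kappa})$.
\end{enumerate}
\end{theorem}

We do not know whether the logarithmic factor in Theorem~\ref{thm:main} can be removed. We have not tried to optimize the constant depending on $n$, which is large.

\section{Hard cases}

The two reductions below have a zero objective. In the first one, the bottom edge of the square forces each plan to be a unit vector, and the top edge then forces $\x$ to be binary.

\begin{proof}[Proof of Theorem~\ref{thm:hard}\ref{hard:square}]
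Consider a $3$-SAT formula with $N$ variables. Set $k\coloneqq 2N$, and number the literals so that $2g-1$ and $2g$ are those of the $g$th variable. Set $t_i\coloneqq i^2/k^2$ for $i=0,\ldots,k$. The variable $\x\in\bbR_+^k$ satisfies $x_{2g-1}+x_{2g}=1$ for all $g\in[N]$, and $\sum_{i\in C}x_i\geq 1$ for every clause $C$. The variable $\y\in\bbR_+^k$ satisfies $\sum_i y_i=1$ and
\begin{gather}
\textstyle\sum_i y_it_{2\lceil i/2\rceil-2}\leq\omega_1\leq\sum_i y_it_{2\lceil i/2\rceil}\, ,\label{eq:h1}\\
\textstyle\sum_i y_it_{i-1}-2\omega_2\leq\omega_1\leq\sum_i y_it_i+2\omega_2\, ,\label{eq:h2}\\
\omega_2\leq (1+x_i)/2+1-y_i\qquad\forall i\in[k]\, .\label{eq:h3}
\end{gather}

Suppose that $\x$ encodes a satisfying assignment, and take the unit vectors $e_1,\ldots,e_k$ as plans. If $\omega_2\leq 1/2$ and $\omega_1\in[t_{i-1},t_i]$, then $e_i$ is feasible at $\omega$. If $\omega_2\geq 1/2$ and $\omega_1\in[t_{2g-2},t_{2g}]$, then $e_i$ is feasible at $\omega$, where $i\in\{2g-1,2g\}$ is such that $x_i=1$. Hence $\Ad{k}$ is feasible.

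Conversely, consider a feasible solution of $\Ad{k}$. For a plan $\y$, set $\alpha\coloneqq\sum_iy_it_{i-1}$ and $\beta\coloneqq\sum_iy_it_i$. By~\eqref{eq:h2} with $\omega_2=0$, the $k$ intervals $[\alpha,\beta]$ cover $[0,1]$, and so do the $k$ intervals $[\sqrt\alpha,\sqrt\beta]$. The map $t\mapsto(\sqrt t+1/k)^2$ is strictly concave and sends $t_{i-1}$ to $t_i$. Jensen's inequality thus gives $\sqrt\beta-\sqrt\alpha\leq 1/k$, with equality only if $\y$ is a unit vector. Therefore every plan is a unit vector. Let $e_i$ be a plan feasible at $(t_{2g-1},1)$. We have $i\in\{2g-1,2g\}$ by~\eqref{eq:h1}, and $x_i=1$ by~\eqref{eq:h3}. So $\x$ is binary, and it encodes a satisfying assignment.
\end{proof}

The second reduction relies on the hardness of graph coloring.

\begin{theorem-nonumber}[Zuckerman~\cite{Zuckerman}]
For every $\delta>0$, it is $\NP$-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\delta}$.
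\end{theorem-nonumber}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\ref{hard:polygon}]
Consider a graph on $[N]$, with $N\geq 3$ and chromatic number $\chi$. Let $\Omega$ be the polygon with vertices $v_i\coloneqq(i,i^2)$, and set $f_i(\omega)\coloneqq\omega_2-2i\omega_1+i^2$. Since $f_i(v_h)=(h-i)^2$, we have on $\Omega$ the inequalities $f_i\geq 0$, and $f_i+f_h\geq 1$ for $i\neq h$. There is no variable $\x$, and the constraints on $\y\in\bbR^N$ are
\[
y_i\leq 2f_i(\omega)\quad\forall i\in[N]\, ,\qquad y_i+y_h\geq 1\quad\text{for every edge $ih$ of the graph.}
\]

A plan feasible at $v_i$ and at $v_h$ has $y_i,y_h\leq 0$, so $i$ and $h$ are not adjacent. A feasible solution with $k'$ plans thus yields a coloring with at most $k'$ colors. Conversely, given a coloring, take as plans the indicator vectors of the complements of the color classes. At any $\omega\in\Omega$, at most one index $i$ has $f_i(\omega)<1/2$. The plan of the class of $i$ is feasible at $\omega$, and every plan is if there is no such index. Hence $\Ad{k}$ is feasible if and only if $k\geq\chi$.

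Assume that an algorithm as in the statement exists. Run it for $k=1,\ldots,N$, and keep the best coloring among those obtained and the trivial one. For some constant $C$, its number of colors is at most
\[
\min\bigl(N,CN^{1-\varepsilon}\chi^\kappa\bigr)\leq N^{1-1/\kappa}\bigl(CN^{1-\varepsilon}\chi^\kappa\bigr)^{1/\kappa}=C^{1/\kappa}N^{1-\varepsilon/\kappa}\chi\, .
\]
By Zuckerman's theorem, $\mathsf{P}=\NP$.
\end{proof}

\begin{remark}
With $k=3$, this reduction shows that $\Ad{3}$ is $\NP$-hard for polygons. So an exact algorithm cannot be polynomial in $|V(\Omega)|$ either, even when $k$ and $n$ are fixed, unless $\mathsf{P}=\NP$.
\end{remark}

\section{Tractable cases}

The algorithms of~\cite{KMM} enumerate the combinatorial types of the cover $\Omega_1,\ldots,\Omega_k$. We avoid this enumeration by estimating the size of a cover through local obstructions. After a reduction from $\Omega$ to cubes, we define polynomially many weighted cells, and call a cell blocked when no plan is feasible along certain segments. Section~\ref{sec:cover} shows that there is a cover whose size is proportional to the total weight of the blocked cells. Section~\ref{sec:count} shows conversely that, if there is a cover with $k$ sets, then this weight is nearly linear in $k$. In Section~\ref{sec:alg}, the weight is controlled by linear constraints.

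\subsection{Geometric preliminaries}

\subsubsection{Served sets, simplices, and cubes}

Let $\z=(\x,\tau)$, with $\tau\in\bbR$. A vector $\y$ \emph{serves} a set $S\subseteq\Omega$ for $\z$ if
\begin{equation}\label{eq:served}
\boldc^\top\x+\boldd^\top\y\leq\tau\qquad\text{and}\qquad A\x+B\y\leq\boldb(\omega)\quad\forall\omega\in S\, .
\end{equation}
The set $S$ is then \emph{$\z$-served}. Thus $\x$ extends to a feasible solution of $\Ad{k}$ of value at most $\tau$ if and only if $\Omega$ is covered by at most $k$ sets that are $\z$-served. The first half of the next lemma is the observation behind~\cite[Lemma~3.1]{KMM}. Sums of sets are Minkowski sums.

\begin{lemma}\label{lem:served}
If $\y$ serves $S$ for $\z$, then it serves every subset of the closed convex hull of $S$. If $\y_i$ serves $S_i$ for $\z_i$, and if the $\lambda_i\geq 0$ sum to $1$, then $\sum_i\lambda_i\y_i$ serves $\sum_i\lambda_iS_i$ for $\sum_i\lambda_i\z_i$.
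\end{lemma}

\begin{proof}
The inequalities in~\eqref{eq:served} are non-strict and jointly affine in $(\z,\y,\omega)$.
\end{proof}

We call $\z$ \emph{complete} if $\{\omega\}$ is $\z$-served for every $\omega\in\Omega$. By Lemma~\ref{lem:served}, it is enough to check this on $V(\Omega)$. A complete $\z$ satisfies $\tau\geq\val\Comp$.

For an $n$-simplex $\Delta$ and an integer $r\geq 1$, let $\Gamma_r(\Delta)$ be the set of points of $\Delta$ whose barycentric coordinates are multiples of $1/r$. It has at most $(r+1)^n$ elements.

\begin{lemma}\label{lem:copies}
The sets $(r\gamma+n\Delta)/(r+n)$, for $\gamma\in\Gamma_r(\Delta)$, cover $\Delta$.
\end{lemma}

\begin{proof}
Let $\lambda_0,\ldots,\lambda_n$ be the barycentric coordinates of a point of $\Delta$. Since $\sum_i\lfloor(r+n)\lambda_i\rfloor>r-1$, there are integers $0\leq q_i\leq(r+n)\lambda_i$ with sum $r$. The numbers $q_i/r$ are the coordinates of some $\gamma\in\Gamma_r(\Delta)$, and the numbers $((r+n)\lambda_i-q_i)/n$ are those of a point of $\Delta$.
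\end{proof}

For each vertex $v_0$ of $\Delta$, fix an order $v_1,\ldots,v_n$ of the other vertices. The \emph{chart} of $\Delta$ at $v_0$ is the affine map
\[
\varphi\colon[0,1]^n\to\Delta\, ,\qquad\varphi(\xi)\coloneqq v_0+\frac1n\sum_{j=1}^n\xi_j(v_j-v_0)\, .
\]

\begin{lemma}\label{lem:corners}
The simplex $\Delta$ is covered by at most $(5n^3)^n$ explicit sets of the form $(1-\mu)\omega+\mu\,\varphi([0,1/2]^n)$, where $\mu\in(0,1)$, $\omega\in\Delta$, and $\varphi$ is a chart of $\Delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:copies} with $r\coloneqq 2n^2(n+1)$, so that $r+1\leq 5n^3$. A point $\gamma\in\Gamma_r(\Delta)$ has a coordinate at least $1/(n+1)=2n^2/r$, say at the vertex $v$. Hence the point $\omega\coloneqq(r\gamma-n(2n-1)v)/(r-n(2n-1))$ belongs to $\Delta$. With $\mu\coloneqq 2n^2/(r+n)$, we have
\[
\frac{r\gamma+n\Delta}{r+n}=(1-\mu)\omega+\mu\,\frac{(2n-1)v+\Delta}{2n}\, .
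\]
The last fraction is contained in $\varphi([0,1/2]^n)$, where $\varphi$ is the chart at $v$.
\end{proof}

A \emph{convex family} is a collection of subsets of $[0,1]^n$ that contains all singletons and is closed under taking subsets, closed convex hulls, and convex combinations $\sum_i\lambda_iS_i$. If $\z$ is complete and $\varphi$ is a chart of a simplex contained in $\Omega$, then Lemma~\ref{lem:served} shows that
\[
\calF(\varphi,\z)\coloneqq\{S\subseteq[0,1]^n\colon\varphi(S)\text{ is $\z$-served}\}
\]
is a convex family. The remaining geometric results hold for any convex family $\calF$.

\subsubsection{Steps and cells}

Let $p\in\bbR_+^n$ and $j\in[n]$. A \emph{$j$-step below $p$} is a pair $(\xi,\eta)$ of points of $[0,1]^n$ such that
\begin{equation}\label{eq:step}
\xi\leq p\, ,\qquad\eta_i\leq p_i\quad\forall i<j\, ,\qquad\eta_i=\xi_i\quad\forall i>j\, .
\end{equation}
Its \emph{length} is $\eta_j-\xi_j$. A $j$-step below $p$ is also below every $p'\geq p$. We say that a pair $(\xi,\eta)$ is \emph{in $\calF$} if $\{\xi,\eta\}\in\calF$. Steps may be slanted in the coordinates $i<j$, and the next example shows why this is needed.

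\begin{example}
Take $\Omega=[0,1]^n$ and the constraint $0\leq y-\sum_j\omega_j\leq n/k$. Then $k$ plans are enough. An axis-parallel box on which a single plan is feasible has side lengths summing to at most $n/k$, hence volume at most $k^{-n}$. A cover by such boxes therefore needs $k^n$ of them.
\end{example}

From now on, set $\Lambda\coloneqq\lceil\log_2(8nk)\rceil\geq 3$ and $M\coloneqq 2^\Lambda\geq 8nk$. A \emph{grid} is a set of numbers $0=g_0<g_1<\dots<g_N=1$, with $N\leq 2k$, whose positive elements are integer powers of $2$. The intervals $[g_{r-1},g_r]$ are \emph{elementary}. A grid defines \emph{nodes}, each with a level $a\in\{-\Lambda,\ldots,\Lambda\}$, an interval $[l,u]$, and a multiplicity $m$.
\begin{itemize}[leftmargin=*]
\item For $a\geq 0$, group the elementary intervals from left to right into packets of $2^a$, the last one being possibly smaller. The union of each packet is a node of level $a$, with $m=1$.
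\item For $a<0$, each elementary interval $[l,u]$ with $u=2l$ is a node of level $a$, with $m=2^{-a}$.
\end{itemize}
Nodes of different levels are regarded as distinct. There are at most $2k(2\Lambda+1)$ nodes. Each of them satisfies $u\geq 2l$, and those of a same level have disjoint interiors.

The only node of level $\Lambda$ is the \emph{root} $[0,1]$. Every other node has a \emph{parent}, namely the node of the next level whose interval contains its own. The \emph{leaves} of this tree are the nodes of level $-\Lambda$ and the nodes of level $0$ with $u\neq 2l$. Two properties follow from the definition:
\begin{enumerate}[label=(\alph*)]
\item\label{node:mono} from a node to its parent, $l$ does not increase and $u/m$ does not decrease;
\item\label{node:weight} the multiplicities of the children of a node sum to at most twice its own.
\end{enumerate}

Fix a grid on each of the $n$ axes. A \emph{cell} $R$ consists of a possibly empty set $J(R)\subseteq[n]$ of \emph{directions} and, for each $j\in J(R)$, of a node of the $j$th grid, with interval $[l_j,u_j]$ and multiplicity $m_j$. Its \emph{weight} is $m(R)\coloneqq\prod_{j\in J(R)}m_j$. Its \emph{base} $l(R)$ is the point with coordinates $l_j$ for $j\in J(R)$, and $0$ otherwise. The cell is \emph{full} if $J(R)=[n]$.

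Let $\calP$ be a set of pairs of points, and let $\theta>0$. A direction $j\in J(R)$ is \emph{open} for $(\calP,\theta)$ if $\calP$ contains a $j$-step below $l(R)$ of length at least $\theta u_j/m_j$. The cell is \emph{open} if all its directions are open, and \emph{blocked} if none of them is. In particular, the cell with no direction is blocked, and has weight $1$.

\subsubsection{Building a cover from the blocked cells}\label{sec:cover}

In this section, $\calP$ is a finite set of pairs in $\calF$, and the words ``open'' and ``blocked'' refer to $(\calP,\frac{1}{4n})$. A \emph{tile} is a set
\begin{equation}\label{eq:tile}
\frac12\,\zeta+\frac1{2n}\sum_{j=1}^n[\xi^j,\eta^j]\, ,\qquad\text{with $\zeta\in[0,1]^n$ and $(\xi^j,\eta^j)\in\calP$.}
\end{equation}
A tile is a convex combination of members of $\calF$, and thus belongs to $\calF$.

\begin{lemma}\label{lem:tiles}
If $R$ is a full open cell, then $\frac12\prod_j[l_j,u_j]$ is covered by at most $(5n^2)^nm(R)$ explicit tiles.
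\end{lemma}

\begin{proof}
For each $j$, pick in $\calP$ a $j$-step $(\xi^j,\eta^j)$ below $l(R)$, of length $\delta_j\geq u_j/(4nm_j)$. Consider the tiles~\eqref{eq:tile} with $\zeta=q/n$, where each $q_j$ is an integer multiple of $\delta_j$ in $[0,nu_j]$. Their number is at most $\prod_j(4n^2m_j+1)\leq(5n^2)^nm(R)$.

Let $w\in\prod_j[l_j,u_j]$. It is enough to find such a $q$ and points $w^j\in[\xi^j,\eta^j]$ with $nw=q+\sum_jw^j$. We choose $q_j$ and $w^j$ for $j=n,\ldots,1$ in turn. Once the $w^i$ with $i>j$ are known, set
\[
\rho_j\coloneqq nw_j-\sum_{i\leq j}\xi^i_j-\sum_{i>j}w^i_j\, .
\]
By~\eqref{eq:step}, each of the $n$ subtracted terms lies in $[0,l_j]$, so $\rho_j\in[0,nu_j]$. Set $q_j\coloneqq\delta_j\lfloor\rho_j/\delta_j\rfloor$, and let $w^j$ be the point of $[\xi^j,\eta^j]$ with $w^j_j=\xi^j_j+\rho_j-q_j$. For $i<j$, every later choice of $w^i$ has $w^i_j=\xi^i_j$, again by~\eqref{eq:step}. The desired equality thus holds in the $j$th coordinate.
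\end{proof}

We would like to apply this lemma to large cells. However, enlarging a cell in one direction lowers its base, and the other directions may then cease to be open. A classical form of Brouwer's theorem allows us to balance the directions.

\begin{theorem-nonumber}[Poincar\'e--Miranda theorem; see~\cite{Kulpa}]
Let $f_1,\ldots,f_n$ be continuous real functions on a box $\prod_j[0,H_j]$. If each $f_j$ is nonpositive on the facet $t_j=0$ and nonnegative on the facet $t_j=H_j$, then the $f_j$ have a common zero.
\end{theorem-nonumber}

\begin{lemma}\label{lem:miranda}
Let $H_1,\ldots,H_n$ be positive integers, and let $D_1,\ldots,D_n$ be down-closed subsets of $\prod_j\{0,\ldots,H_j\}$ such that $D_j$ contains every $a$ with $a_j=0$. Write $a^+$ for the vector with coordinates $\min(a_j+1,H_j)$. Then there exists $a\in\bigcap_jD_j$ such that $a^+\notin D_j$ for every $j$ with $a_j<H_j$.
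\end{lemma}

\begin{proof}
In the box $\prod_j[0,H_j]$, and with coordinatewise rounding, define
\[
E_j\coloneqq\{t\colon\lceil t\rceil\in D_j\}\, ,\qquad F_j\coloneqq\{t\colon t_j=H_j\text{ or }\lfloor t\rfloor^+\notin D_j\}\, .
\]
The set $E_j$ is the union of the sets $\{t\leq a\}$ for $a\in D_j$, and contains the facet $t_j=0$. The set $F_j$ is the union of the facet $t_j=H_j$ and of the sets $\{t\geq a\}$ for $a^+\notin D_j$. Both are thus closed. They cover the box because $\lceil t\rceil\leq\lfloor t\rfloor^+$. The Poincar\'e--Miranda theorem gives a point $t$ with $\operatorname{dist}(t,E_j)-\operatorname{dist}(t,F_j)=0$ for all $j$. One of the two distances is zero, hence $t\in E_j\cap F_j$. The vector $a\coloneqq\lfloor t\rfloor$ is as required.
\end{proof}

\begin{lemma}\label{lem:cover}
Assume that, in every cell, each direction whose node is a leaf is open. If the blocked cells have total weight $K'$, then $[0,1/2]^n$ is covered by at most $(10n^2)^nK'$ explicit tiles.
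\end{lemma}

\begin{proof}
For a full cell $R$, let $R^+$ be obtained by deleting the directions whose node is the root and by replacing every other node with its parent. Select the full open cells $R$ such that $R^+$ is blocked, and apply Lemma~\ref{lem:tiles} to each of them. By~\ref{node:weight}, the selected cells have total weight at most $2^nK'$, which gives the bound. It remains to check that every $w\in[0,1]^n$ lies in the box $\prod_j[l_j,u_j]$ of a selected cell.

For each $j$, choose a leaf of the $j$th tree whose interval contains $w_j$. Number the nodes of the path from this leaf to the root by $0,\ldots,H_j$. Each $a\in\prod_j\{0,\ldots,H_j\}$ then defines a full cell $R(a)$ whose box contains $w$. Let $D_j$ be the set of those $a$ for which the direction $j$ is open in $R(a)$. It is down-closed by~\ref{node:mono}, and contains every $a$ with $a_j=0$ by assumption.

Let $a$ be given by Lemma~\ref{lem:miranda}. The cell $R(a)$ is open. The directions of $R(a)^+$ are the $j$ with $a_j<H_j$, and its nodes in these directions are those of $R(a^+)$. Since the root has $l=0$, the cells $R(a)^+$ and $R(a^+)$ also have the same base. Hence $R(a)^+$ is blocked, and $R(a)$ is selected.
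\end{proof}

\subsubsection{Counting the blocked cells}\label{sec:count}

The next lemma is the core of the proof. The difficulty is that one member of a cover can meet many blocked cells. We replace the blocked cells with test boxes, which we split into polylogarithmically many groups, so that no member of $\calF$ meets two boxes of a same group. The second part of the proof is modeled on the down-compression technique of extremal set theory; see Frankl~\cite{Frankl}.

\begin{lemma}\label{lem:count}
Assume that $[0,1]^n$ is covered by $k$ members of $\calF$, and let $\calP$ be the set of all pairs in $\calF$. Then, whatever the grids, the cells blocked for $(\calP,1)$ have total weight at most
\[
K\coloneqq(256\,n\Lambda^2)^n\,k\, .
\]
\end{lemma}

\begin{proof}
We may take the $k$ members of the cover closed and convex.

\smallskip
\emph{Splitting the cells into types.} Call a node \emph{thin} if $m\geq 16n$, and \emph{wide} otherwise. This depends only on its level. We attach two numbers $p$ and $U$ to each node, and we split each level into classes.
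\begin{itemize}[leftmargin=*]
\item A thin node has $u=2l$. Set $p\coloneqq l$ and $U\coloneqq l$. The class of the node is given by $\log_2l$ modulo $\Lambda$.
\item For a wide node, let $p$ be the largest integer power of $M$ that is at most $l$, with $p\coloneqq 0$ if $l=0$. Let $U$ be the smallest integer power of $M$ that is at least $Mu$. The class of the node is given by its left-to-right rank in its level, modulo $3\Lambda+1$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:pU}
p\leq l\, ,\qquad p\leq U\, ,\qquad 0<u/m\leq U/(8n)\, .
\end{equation}
Moreover, for two distinct nodes of a same class, the primed one being on the right,
\begin{equation}\label{eq:gap}
p'/U\in\{M,M^2,M^3,\ldots\}\, .
\end{equation}
This is clear for thin nodes. Two wide nodes of a same class are separated by at least $3\Lambda$ nodes of their level, so $l'\geq 2^{3\Lambda}u=M^3u$. Hence $p'>l'/M\geq M^2u>U$, and~\eqref{eq:gap} follows.

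The \emph{type} of a cell consists of its set of directions and of the levels and classes of its nodes. There are at most $\bigl((2\Lambda+1)(3\Lambda+1)+1\bigr)^n\leq(8\Lambda^2)^n$ types. Fix one, with set of directions $J=T\cup W$, where the nodes are thin in $T$ and wide in $W$. The multiplicities $m_j$ depend only on the type. Let $Z$ be the set of blocked cells of this type. It is enough to show that $Z$ has total weight at most $(32n)^nk$.

\smallskip
\emph{Compressing.} We now consider the cells $R$ with $T\subseteq J(R)\subseteq J$ whose nodes have the prescribed levels and classes. Such a cell defines vectors $p,U\in\bbR_+^n$, with $p_i=U_i=0$ for $i\notin J(R)$. For $D\subseteq W$ and $j\in J(R)$, let $h(R,D,j)$ be the point whose $i$th coordinate is $U_i$ if $i\in D\setminus\{j\}$, and $p_i$ otherwise. Let $Z_D$ be the set of those cells $R$ such that
\begin{itemize}[leftmargin=*]
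\item $J\setminus D\subseteq J(R)$, and $U_i\leq 1$ for all $i\in D$;
\item for every $j\in J(R)$, no $j$-step in $\calF$ below $h(R,D,j)$ has length at least $u_j/m_j$.
\end{itemize}
We have $Z\subseteq Z_\varnothing$ because $p\leq l(R)$. We claim that $|Z_D|\leq|Z_{D'}|$ whenever $D'=D\cup\{i\}$ with $i\in W\setminus D$.

Every cell of $Z_D$ has the direction $i$. Put two of them in a same group if they differ only by their $i$th node. In a group, let $R^*$ be the cell whose $i$th node is rightmost. Any other cell $R$ of the group has $U_i\leq p^*_i\leq 1$ by~\eqref{eq:gap}. Hence $h(R,D',j)\leq h(R^*,D,j)$ for $j\neq i$, while $h(R,D',i)=h(R,D,i)$. This shows that $R\in Z_{D'}$. The cell $R^\circ$ obtained from $R^*$ by deleting the direction $i$ belongs to $Z_{D'}$ as well, since $h(R^\circ,D',j)\leq h(R^*,D,j)$ for all $j\in J(R^\circ)$. Sending each $R^*$ to $R^\circ$ and fixing the other cells is injective, which proves the claim.

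Therefore $|Z|\leq|Z_W|$. Since $p_i=U_i$ for $i\notin W$, each $R\in Z_W$ satisfies $U\in[0,1]^n$ and, for every $j\in J(R)$,
\begin{equation}\label{eq:wall}
\text{every $j$-step in $\calF$ below $(U_1,\ldots,U_{j-1},p_j,U_{j+1},\ldots,U_n)$ has length less than $u_j/m_j$.}
\end{equation}
The \emph{test box} of $R\in Z_W$ is
\[
Q(R)\coloneqq\{\xi\in[0,1]^n\colon p_i/2\leq\xi_i\leq p_i\text{ for }i\in T,\text{ and }\xi_i=p_i\text{ for }i\notin T\}\, .
\]

\smallskip
\emph{Each test box meets at least $\prod_{j\in T}(m_j/4)$ members of the cover.} This is clear if $T=\varnothing$. Otherwise, let $S$ be a member of the cover and let $j\in T$. Two points of $S\cap Q(R)$ that agree in all coordinates after the $j$th form a $j$-step in $\calF$ below $p$, in either order. By~\eqref{eq:wall}, their $j$th coordinates differ by less than $u_j/m_j=2p_j/m_j$. By Fubini's theorem, with the last coordinate outermost, the $|T|$-dimensional volume of $S\cap Q(R)$ is at most $\prod_{j\in T}(2p_j/m_j)$. That of $Q(R)$ is $\prod_{j\in T}(p_j/2)$, and the assertion follows.

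\smallskip
\emph{No member of the cover meets the test boxes of two distinct cells $R,R'\in Z_W$ with $J(R)=J(R')$.} Suppose that some member contains $\xi\in Q(R)$ and $\xi'\in Q(R')$. By~\eqref{eq:pU} and~\eqref{eq:gap}, each ratio $p'_i/U_i$ with $i\in J(R)$ is at most $1$ or belongs to $\{M,M^2,\ldots\}$. Let $\rho$ be the largest of these ratios. Up to exchanging $R$ and $R'$, we have $\rho\geq M$. Let $j$ be the \emph{last} index at which $\rho$ is attained. Then $p'_i\leq\rho U_i/M$ for all $i>j$.

Set $\eta\coloneqq\xi+(\xi'-\xi)/\rho$. The pair $(\xi,\eta)$ is in $\calF$ by convexity. From $\xi\leq p\leq U$ and $p'/2\leq\xi'\leq p'\leq\rho U$, we get
\[
\eta\leq 2U\, ,\qquad\eta_j-\xi_j\geq\frac{U_j}{2}-\frac{U_j}{\rho}\geq\frac{U_j}{4}\, ,\qquad|\eta_i-\xi_i|\leq\frac{\max(p_i,p'_i)}{\rho}\leq\frac{U_i}{M}\quad\forall i>j\, .
\]

We now cancel the small displacements in the coordinates $i>j$. The edge $[0,e_i]$ of the cube is covered by $k$ closed convex members of $\calF$, so it contains a segment of $\calF$ of length at least $1/k$. Multiplying this segment by $U_i\in[0,1]$ amounts to a convex combination with $\{0\}$. We get a segment of $\calF$ contained in $[0,U_ie_i]$, of length at least $U_i/k\geq U_i/M$. Hence there are $\alpha_i,\beta_i\in[0,U_i]$ such that $(\alpha_ie_i,\beta_ie_i)$ is in $\calF$ and $\beta_i-\alpha_i=\xi_i-\eta_i$. Set
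\[
\bar\xi\coloneqq\frac1{2n}\Bigl(\xi+\sum_{i>j}\alpha_ie_i\Bigr)\, ,\qquad\bar\eta\coloneqq\frac1{2n}\Bigl(\eta+\sum_{i>j}\beta_ie_i\Bigr)\, .
\]
Both points lie in one convex combination of $\{0\}$ and of at most $n$ members of $\calF$, so $(\bar\xi,\bar\eta)$ is in $\calF$. We have $\bar\xi\leq U$, $\bar\xi_j\leq p_j$, $\bar\eta_i\leq U_i$ for $i<j$, and $\bar\eta_i=\bar\xi_i$ for $i>j$. This pair is thus a $j$-step below the point in~\eqref{eq:wall}. Its length is at least $U_j/(8n)\geq u_j/m_j$ by~\eqref{eq:pU}, which contradicts~\eqref{eq:wall}.

\smallskip
\emph{Conclusion.} There are $2^{|W|}$ possibilities for $J(R)$. The last two assertions thus give $|Z_W|\prod_{j\in T}(m_j/4)\leq 2^{|W|}k$. The total weight of $Z$ is therefore at most
\[
|Z_W|\,(16n)^{|W|}\prod_{j\in T}m_j\leq(32n)^{|W|}\,4^{|T|}\,k\leq(32n)^nk\, .\qedhere
\]
\end{proof}

\subsection{Algorithms}\label{sec:alg}

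All programs below minimize the last coordinate $\tau$ of a variable $\z=(\x,\tau)$. For a finite set $S$, the constraint ``$S$ is $\z$-served'' stands for the system~\eqref{eq:served} with its own copy of the variable $\y$. Since $A$ and $B$ are deterministic, this system remains linear when the points of $S$ are affine functions of other variables.

\subsubsection{When no extra plan is allowed}

Assigning finitely many scenarios to the plans is a standard relaxation of $\Ad{k}$; see~\cite{SGW}. We repair its solution by mixing it with a solution of $\Ad{1}$.

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Triangulate $\Omega$ without new vertices. Set $r\coloneqq\lceil n/\varepsilon\rceil$ and $\mu\coloneqq n/(r+n)\leq\varepsilon$. Let $\Gamma$ be the union of the sets $\Gamma_r(\Delta)$ over the simplices $\Delta$. It contains $V(\Omega)$, and its size is bounded in terms of $|V(\Omega)|$ and $\varepsilon$. For each partition of $\Gamma$ into at most $k$ parts, minimize $\tau$ under the constraint that every part is $\z$-served. There are at most $|\Gamma|^{|\Gamma|}$ such programs. They are feasible because $\Ad{1}$ is, and bounded because their solutions are complete.

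The partition with one part gives $\z^0$ such that $\Omega$ is $\z^0$-served and $\tau^0=\val\Ad{1}$. The best partition gives $\z^*$ with $\tau^*\leq\val\Ad{k}$, since every cover of $\Omega$ yields a partition of $\Gamma$. By Lemma~\ref{lem:copies}, the sets $(1-\mu)P+\mu\Omega$ cover $\Omega$ when $P$ runs over the parts of the best partition. By Lemma~\ref{lem:served}, they are served for $(1-\mu)\z^*+\mu\z^0$. The bound follows from $\mu\leq\varepsilon$ and $\val\Ad{k}\leq\val\Ad{1}$.
\end{proof}

\subsubsection{When extra plans are allowed}\label{sec:two}

Let $\Phi$ be the set of the $(n+1)s$ charts of the simplices of the given triangulation. The first program applies the one-dimensional formulation of~\cite[Proposition~1.3]{KMM} simultaneously to the axes of all charts:
\begin{equation}\label{lp:one}\tag{$\mathrm{P}_1$}
\begin{array}{rll}
\min & \tau\\[1ex]
\text{s.t.} & 0=t^{\varphi,j}_0\leq t^{\varphi,j}_1\leq\dots\leq t^{\varphi,j}_k=1 & \forall\varphi\in\Phi\;\;\forall j\in[n]\\[1ex]
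& \{\varphi(t^{\varphi,j}_{r-1}e_j),\varphi(t^{\varphi,j}_re_j)\}\text{ is $\z$-served} & \forall\varphi\in\Phi\;\;\forall j\in[n]\;\;\forall r\in[k]\, .
\end{array}
\end{equation}

An optimal solution of~\eqref{lp:one} determines the grids. The $j$th grid of the chart $\varphi$ consists of $0$ and of the numbers $2^{\lfloor\log_2t\rfloor}$ and $2^{\lceil\log_2t\rceil}$, where $t$ runs over the positive $t^{\varphi,j}_r$. Each chart now has its own cells.

The second program has a variable $\sigma_{\varphi,R}\geq 0$ for each chart $\varphi$ and each of its cells $R$. It also has a pair of variable points $(\xi^{\varphi,R,j},\eta^{\varphi,R,j})$ for each $j\in J(R)$. With $K$ as in Lemma~\ref{lem:count}, it reads
\begin{equation}\label{lp:two}\tag{$\mathrm{P}_2$}
\begin{array}{rll}
\min & \tau\\[1ex]
\text{s.t.} & \{\varphi(0)\}\text{ is $\z$-served} & \forall\varphi\\[1ex]
& \{\varphi(\xi^{\varphi,R,j}),\varphi(\eta^{\varphi,R,j})\}\text{ is $\z$-served} & \forall\varphi\;\;\forall R\;\;\forall j\in J(R)\\[1ex]
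& (\xi^{\varphi,R,j},\eta^{\varphi,R,j})\text{ is a $j$-step below }l(R) & \forall\varphi\;\;\forall R\;\;\forall j\in J(R)\\[1ex]
& \displaystyle\sigma_{\varphi,R}+\sum_{j\in J(R)}\frac{m_j}{u_j}\bigl(\eta^{\varphi,R,j}_j-\xi^{\varphi,R,j}_j\bigr)\geq 1 & \forall\varphi\;\;\forall R\\[3ex]
& \displaystyle\sum_Rm(R)\,\sigma_{\varphi,R}\leq K & \forall\varphi\, .
\end{array}
\end{equation}
The grids are constants in~\eqref{lp:two} and the conditions~\eqref{eq:step} are linear, so this is a linear program. In both programs every feasible $\z$ is complete, because each vertex of the triangulation is of the form $\varphi(0)$. In particular, both are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that both programs are relaxations of $\Ad{k}$. Let $\z$ be such that $\Omega$ is covered by $k$ sets that are $\z$-served. For each chart $\varphi$, the cube is covered by $k$ closed convex members of the convex family $\calF(\varphi,\z)$.

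On the $j$th axis, these members give at most $k$ closed intervals covering $[0,1]$. Starting from $t_0=0$, let $t_r$ be the largest right endpoint of an interval containing $t_{r-1}$. This sequence increases strictly until it reaches $1$, so $t_k=1$. Hence $\z$ extends to a feasible solution of~\eqref{lp:one}.

For~\eqref{lp:two}, consider the cells that are blocked in the sense of Lemma~\ref{lem:count}, applied to $\calF(\varphi,\z)$. Set $\sigma_{\varphi,R}\coloneqq 1$ for these cells. For any other cell, set $\sigma_{\varphi,R}\coloneqq 0$ and choose, in one open direction $j$, a $j$-step in $\calF(\varphi,\z)$ below $l(R)$ of length at least $u_j/m_j$. Set all remaining pairs to $(0,0)$. Lemma~\ref{lem:count} holds for arbitrary grids and gives the last constraint. Hence $\z$ extends to a feasible solution of~\eqref{lp:two}.

Consequently, if one of the programs is infeasible, so is $\Ad{k}$. Otherwise, take optimal solutions of~\eqref{lp:one} and~\eqref{lp:two}, the first one being that used for the grids, and denote by $\z^1$ and $\z^2$ their $\z$-parts. The vector $\z\coloneqq(\z^1+\z^2)/2$ is complete and satisfies $\tau\leq\val\Ad{k}$. It remains to cover $\Omega$ with few $\z$-served sets.

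Fix a chart $\varphi$. For each $j$ and each leaf of the $j$th tree, with interval $[l,u]$ and multiplicity $m$, we define a pair in $\calF(\varphi,\z^1)$. Write $t_r$ for $t^{\varphi,j}_r$.
\begin{itemize}[leftmargin=*]
\item Suppose that the leaf has level $0$, so that $u\neq 2l$. No $t_r$ lies strictly between $l$ and $u$, since $l$ and $u$ would then be the two powers of $2$ next to $t_r$. Thus $[l,u]$ is contained in some $[t_{r-1},t_r]$. We take the pair $(le_j,ue_j)$, and note that $u-l\geq u/2$.
\item Suppose that the leaf has level $-\Lambda$, so that $u=2l$ and $m=M\geq k$. Choose $r$ with $t_r-t_{r-1}\geq 1/k$. We take the pair $(lt_{r-1}e_j,lt_re_j)$, which is obtained by a convex combination with $\{0\}$.
\end{itemize}
In both cases, the pair is a $j$-step of length at least $u/(2m)$ below the base of any cell having this leaf as $j$th node.

Let $\calP$ be the set of the pairs $(\xi/2,\eta/2)$, where $(\xi,\eta)$ runs over the pairs just defined and over the pairs of the solution of~\eqref{lp:two} for the chart $\varphi$. The singleton $\{\varphi(0)\}$ is served for both $\z^1$ and $\z^2$. By Lemma~\ref{lem:served}, every pair of $\calP$ is therefore in $\calF(\varphi,\z)$. Halving a $j$-step below a point gives a $j$-step below the same point, with half the length. So each direction whose node is a leaf is open for $(\calP,\frac1{4n})$.

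If $\sigma_{\varphi,R}<1/2$, then the fourth constraint of~\eqref{lp:two} provides a direction $j\in J(R)$ whose step has length at least $u_j/(2nm_j)$. This direction is open for $(\calP,\frac1{4n})$. Every cell blocked for $(\calP,\frac1{4n})$ thus has $\sigma_{\varphi,R}\geq 1/2$, and the total weight of these cells is at most $2K$. By Lemma~\ref{lem:cover}, the set $\varphi([0,1/2]^n)$ is covered by at most $2(10n^2)^nK$ sets that are $\z$-served.

This holds for every chart. Since $\z$ is complete, Lemmas~\ref{lem:served} and~\ref{lem:corners} give a cover of $\Omega$ by $k'$ sets that are $\z$-served, with
\[
k'\leq s\,(5n^3)^n\cdot 2(10n^2)^nK=2\,(12800\,n^6\Lambda^2)^n\,s\,k\, .
\]
As $\Lambda\leq\log_2(16n)\log_2(2k)$, this is the announced bound. By Lemma~\ref{lem:served}, each of the $k'$ sets is served by an explicit convex combination of the vectors $\y$ of the two optimal solutions. No further program has to be solved.

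Finally, let $n$ be fixed. The program~\eqref{lp:one} has polynomial size, and an optimal solution of polynomial encoding length is found in polynomial time. The grids then have polynomial encoding length. Each chart has at most $(2k(2\Lambda+1)+1)^n$ cells, so~\eqref{lp:two} has polynomial size too. The open and blocked cells are found by scanning the finite sets $\calP$, and the tiles and the plans are listed in polynomial time.
\end{proof}

\begin{remark}
The problem depends on $\Omega$ only through the polytope $\boldb(\Omega)$. Theorem~\ref{thm:main} can thus be applied to this polytope, in its affine hull. In particular, the algorithm is polynomial for $\Omega$ of any dimension when the number of constraints with an uncertain right-hand side is fixed.
\end{remark}

\end{document}
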